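\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Binom}{\mathrm{Binom}}
\newcommand{\oo}{\bar o}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Recovering a Hidden Community of Any Sublinear Size\\
in Linear Time, without Knowing the Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A community of $K$ vertices is hidden in a random graph on $n$ vertices. Edges have
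probability $p$ inside the community and $q$ elsewhere, and the signal-to-noise ratio is
$\lambda=K^2(p-q)^2/(nq(1-q))$. Hajek, Wu and Xu showed that belief propagation recovers
the community with $o(K)$ errors in time $O(|E|\log^*n)$ if $\lambda>1/e$, provided that
$n^{1-o(1)}\le K\le o(n)$, $p/q$ is bounded, the graph is locally a tree, and $(K,p,q)$
is known. We reach the same threshold in time $O(n+|E|)$, without knowing $K$, $p$ or
$q$, and assuming only $K=o(n)$ and $Kp\to\infty$. The last condition is necessary
whenever $K\to\infty$. In particular, the low-degree threshold of Sohn and Wein for
polynomially small communities is attained by an efficient algorithm. If $p$ is bounded
away from one, a voting step, still in linear time and without the parameters, reduces
the number of errors to $Ke^{-(1-o(1))\Gamma}$, where $\Gamma/K$ is the Chernoff
information between the two edge distributions. No estimator has a better exponent, and
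the threshold for exact recovery is $\Gamma=\log K$, whether or not $p/q$ is bounded.
\end{abstract}

\section{Introduction}

Locating a small dense part of a large network is a basic task in statistics and in the
theory of algorithms. We study it in the following standard model.

\begin{definition}[Planted dense subgraph model]
Let $C^*\subset[n]$ have $K$ elements and let $0<q<p\le1$. The random graph $G=([n],E)$
has independent edges. A pair contained in $C^*$ is an edge with probability $p$, and any
other pair is an edge with probability $q$.
\end{definition}

The parameters $K,p,q$ depend on $n$, and limits are taken as $n\to\infty$.

\begin{definition}[Weak and exact recovery]
A possibly randomized estimator $\hat C=\hat C(G)$ achieves \emph{weak recovery} if
$|\hat C\triangle C^*|/K\to0$ in probability, and \emph{exact recovery} if
$\Prob\{\hat C=C^*\}\to1$.
\end{definition}

Membership in the community raises the expected degree of a vertex by about $a$, and the
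degree of a nonmember has variance about $D$, where
\begin{equation}\label{eq:lambda}
a=K(p-q),\qquad D=nq(1-q).\qquad\text{We put}\qquad \lambda=\frac{a^2}{D}.
\end{equation}
Hajek, Wu and Xu \cite{HWX} have $(n-K)q$ in place of $D$, which is asymptotically the
same in their setting. Their main theorem \cite[Theorem 1]{HWX} assumes that $\lambda$ is
a constant greater than $1/e$ and that
\begin{equation}\label{eq:old}
n^{1-o(1)}\le K\le o(n),\qquad p/q=O(1),\qquad (np)^{\log^*\nu}=n^{o(1)},
\end{equation}
where $\nu=\log\frac{n-K}{K}$. It states that belief propagation, given $(K,p,q)$ and run
for $\log^*\nu+O(1)$ iterations, makes at most $n^{o(1)}+2Ke^{-r\nu}$ errors on average,
for any fixed $r$. The running time is $O(|E|\log^*n)$. They also show that local
algorithms fail if $\lambda\le1/e$.

There is good evidence that the constant $1/e$ cannot be lowered in polynomial time when
$K$ is well above $\sqrt n$ (see Section~\ref{sec:related}). The other features of the
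theorem come from its method. The proof couples a neighborhood in $G$ with a random tree,
which excludes dense graphs, and it does not cover $K=n^{\beta}$ for any $\beta<1$. The
messages are likelihood ratios, which depend on the parameters; whether the threshold can
be reached without them is left open in \cite[footnote 1]{HWX}. This suggests the
following question: \emph{does $\lambda>1/e$ suffice at every sublinear community size and
every density, in linear time, and with unknown parameters?}

We show that it does, as long as the degree $Kp$ inside the community tends to infinity,
however slowly. The input of the algorithm is the graph and a margin $\epsilon$ such that
$\lambda\ge(1+\epsilon)/e$. We also determine the smallest possible number of errors, to
first order in the exponent, and attain it in linear time. Under \eqref{eq:old} our bound
is $K\exp(-\Theta(n/K))$, with the sharp constant in the exponent.

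The algorithm is not belief propagation. It starts with a bounded number of message
passing steps, which approximately compute at each vertex a signed count of the trees of
one fixed size. This is the only step that uses the constant $1/e$, and it yields a set in
which the community is overrepresented by a large constant factor. Degree tests on fresh
blocks of vertices then increase this factor. The blocks shrink geometrically, so all
these rounds together take linear time, and the factor $\log^*n$ disappears. When $Kp$
grows slowly the blocks become too small before the community is found. In that case the
surviving vertices span so few background edges that removing vertices of low degree
completes the task. Finally, a density criterion chooses among the candidates without
using $K$ or $p$.

\section{Related work}\label{sec:related}

The constant $1/e$ was found by Deshpande and Montanari \cite{DM} for the planted clique
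($p=1$, $q=1/2$), with running time $O(n^2\log n)$, and by Montanari \cite{Mon} for
communities of small linear size in sparse graphs. A Gaussian analogue is proved in
\cite{HWXsub}. Kunisky and Mao \cite{KM} recently obtained the clique threshold in time
$n^{2+o(1)}$ by counting signed trees with color coding, and they find smaller cliques in
larger polynomial time.

For general $(K,p,q)$ the closest work is that of Sohn and Wein \cite{SW}, in the model
with independent memberships. If $\lambda\le(1-\epsilon)/e$, they show that polynomials of
degree up to a constant times $q(1-q)/(p-q)^2$ are asymptotically no better than the
trivial estimator. Above the threshold they show, under side conditions, that a sum over
trees of logarithmic size succeeds. They remark that a matching polynomial-time algorithm
does not seem to be known, and Li \cite{Li} records the expectation that one of message
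passing type exists. Theorem~\ref{thm:weak} provides such an algorithm. For
$K=O(\sqrt n)$ our theorem remains valid, but there slower algorithms can go below $1/e$
\cite{AKS,BCCFV,KM}.

The information limits of weak and exact recovery are determined in \cite{HWXinfo} when
$p/q$ and $(1-q)/(1-p)$ are bounded. For block models with communities of comparable
sizes, recovery without the parameters is studied in \cite{AS}, and optimal error
exponents in \cite{GMZZ}.

Several of our tools are borrowed. The use of signed tree counts to reach $1/e$ follows
\cite{SW,KM}. Section~\ref{sec:trees} adapts the diagram calculus of Jones and Pesenti
\cite{JP}, in which cycles are discarded and hanging double edges are removed; see also
\cite{BLM}. They treat Wigner matrices without a signal. We need sparse matrices, and
averages over a vanishing fraction of the coordinates, so we give full proofs. Repeated
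degree tests against random subsets were used for cliques by Dekel, Gurel-Gurevich and
Peres \cite{DGP}. Removal of low degree vertices appears in \cite{Cha,FR}. The voting step
combines the successive withholding of \cite{MNS,HWXinfo} with the leave-one-out idea of
\cite{GMZZ}.

\section{Main results}\label{sec:main}

The following assumption replaces \eqref{eq:old}.

\begin{assumption}\label{ass:main}
The constant $\epsilon\in(0,1]$ is fixed, $\lambda\ge(1+\epsilon)/e$, $K=o(n)$, and
$Kp\to\infty$.
\end{assumption}

No upper bound on $\lambda$ is imposed. The assumption implies
\begin{equation}\label{eq:a}
K\ge a\to\infty,\qquad D\le ea^2 .
\end{equation}
Indeed, if $p\ge2q$ then $a\ge Kp/2$. If $p/q=O(1)$ then
$p-q=O(\min\{q,1-q\})=O(D/n)$, so $a=\lambda D/a=\Omega(n/K)$. The second case also shows
that $Kp\to\infty$ is automatic when $p/q$ is bounded. Hence the hypotheses of
\cite[Theorem 1]{HWX} imply Assumption~\ref{ass:main} for some $\epsilon$ and all large
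$n$.

We write $m(U)$ for the number of edges inside $U$, and $\deg(v,U)$ for the number of
neighbors of $v$ in $U$. The \emph{density} of $U$ is $m(U)/\binom{|U|}2$. Graphs are
given by adjacency lists, and arithmetic operations have unit cost.

\subsection{Upper bounds}

We first define the message passing recursion, for a graph with $n$ vertices, adjacency
matrix $A$ and density $\hat q$. Let $\hat D=n\hat q(1-\hat q)$ and $g_i=i^{i-1}/i!$.
Denote by $\mathbf I$, $\mathbf J$ and $\mathbf 1$ the identity matrix, the all-one matrix
and the all-one vector. Starting from $y_0=\mathbf 1$ and $y_j=0$ for $j<0$, put, for
$j\ge1$,
\begin{equation}\label{eq:rec}
x_j=\bigl(A-\hat q(\mathbf J-\mathbf I)\bigr)y_{j-1}-\hat D\,y_{j-2},\qquad
y_j=\frac1j\sum_{i=1}^j i\,\bigl(x_i\,y_{j-i}-g_i\hat D^i\,y_{j-2i}\bigr).
\end{equation}
Products of vectors are entrywise. The recursion involves none of $K,p,q$.

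We fix the following constants, which we have not tried to optimize:
\begin{equation}\label{eq:const}
\delta=10^{-6}\epsilon,\qquad \delta_j=2^{-j}\delta,\qquad
k=\min\{i\ge1:(1+\epsilon/2)^i\ge30\,i^{3/2}/\delta^2\}.
\end{equation}
Thus $k=O(\epsilon^{-1}\log(2/\epsilon))$.

\begin{algorithm}[htb]
\caption{Weak recovery in linear time}\label{alg:weak}
\begin{algorithmic}[1]
\STATE Input: $G$ and $\epsilon$.
\STATE (Partition) Split $[n]$ uniformly at random into sets $V_0,V_1,\dots$ of sizes
$n_0,n_1,\dots$, where $n_j=\lfloor\delta_jn\rfloor$ for $j\ge1$. Put $w_j=n_j/n$ and
$V_{-1}=\emptyset$.
\STATE (Tree counts) Run \eqref{eq:rec} on the graph $G[V_0]$. Let $S_0$ consist of the
$\lfloor\delta^2n_0\rfloor$ vertices with the largest entries of $x_k$.
\STATE (Enrichment) Let $\hat q$ be the density of $V_0$ and let
$\hat D=n\hat q(1-\hat q)$. Say that $v$ \emph{passes} $S_j$ if
\[
\deg(v,S_j)\ge\hat q\,|S_j|+w_j\hat D^{1/2}/8 .
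\]
For $j=0,1,\dots$ do the following. Stop if $\delta_{j+1}^4\hat D<1$. Otherwise let
$S_{j+1}$ be the set of vertices of $V_{j+1}$ that pass $S_j$, and stop if
$|S_{j+1}|>\delta_{j+1}^2n_{j+1}$. Let $J$ be the last value of $j$, and let $R$ be the
set of vertices outside $V_{J-1}\cup V_J\cup V_{J+1}$ that pass $S_J$.
\STATE (Peeling) Starting from $G[R]$, repeatedly delete a vertex of minimum degree. Do
the same starting from $G$. The \emph{candidates} are all the vertex sets so obtained,
including the initial ones, that have between $1$ and $\delta n$ elements.
\STATE (Selection) Return a candidate $\hat C$ that maximizes
$f(U)=\bigl(m(U)-\hat q\binom{|U|}2\bigr)/|U|$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:weak}
Under Assumption~\ref{ass:main}, the output of Algorithm~\ref{alg:weak} satisfies
\[
\Prob\{|\hat C\triangle C^*|>\eta K\}=O(K^{-r})
\]
for all fixed $\eta,r>0$. In particular, it achieves weak recovery. The running time is
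$O(k|E|+k^2n)$, which is $O(n+|E|)$ for fixed $\epsilon$.
\end{theorem}

The algorithm does not use $K$, so communities of random size are covered by conditioning
on $C^*$.

We turn to the number of errors. Let $d(\cdot\|\cdot)$ be the binary Kullback--Leibler
divergence, and for $p<1$ put
\begin{equation}\label{eq:Gamma}
\tau=\tau(p,q)=\frac{\log\frac{1-q}{1-p}}{\log\frac{p(1-q)}{q(1-p)}},\qquad
\Gamma=Kd(\tau\|p)=Kd(\tau\|q).
\end{equation}
Algorithm~\ref{alg:vote} withholds one block of vertices at a time and votes twice. The
first vote puts the withheld block back. The second vote can then use almost the whole
community, so a bounded number of blocks costs nothing in the exponent.

\begin{algorithm}[htb]
\caption{Two votes for the optimal error}\label{alg:vote}
\begin{algorithmic}[1]
\STATE Input: $G$ and $\epsilon$.
\STATE (Partition) Split $[n]$ uniformly at random into $L=\lceil4/\epsilon\rceil$ blocks
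$B_1,\dots,B_L$ whose sizes differ by at most one.
\STATE (Weak recovery) For each $i$, run Algorithm~\ref{alg:weak} on
$G[[n]\setminus B_i]$ with margin $\epsilon/3$, and call the output $C_i$. Let $\hat p_i$
and $\hat q_i$ be the densities of $C_i$ and $[n]\setminus B_i$. Put
$\tau_i=\tau(\hat p_i,\hat q_i)$, or $\tau_i=1$ if this is undefined.
\STATE (First vote) Let $C_i^+=C_i\cup\{v\in B_i:\deg(v,C_i)\ge\tau_i|C_i|+2\}$.
\STATE (Second vote) Return
$\tilde C=\bigcup_i\{v\in B_i:\deg(v,C_i^+\setminus\{v\})\ge\tau_i|C_i^+\setminus\{v\}|+2\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:error}
Suppose that Assumption~\ref{ass:main} holds and $p$ is bounded away from one. Then
$\Gamma\to\infty$, and the output of Algorithm~\ref{alg:vote} satisfies
$|\tilde C\triangle C^*|\le Ke^{-(1-o(1))\Gamma}$ with probability tending to one.
Moreover, for every fixed $r$,
\begin{equation}\label{eq:error}
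\E\bigl[\min\{|\tilde C\triangle C^*|,K\}\bigr]\le Ke^{-(1-o(1))\Gamma}+O(K^{-r}).
\end{equation}
In particular, exact recovery is achieved if $\liminf\Gamma/\log K>1$. The running time is
$O(n+|E|)$.
\end{theorem}

\begin{remark}
If $K$ is known, replacing $\tilde C$ by $\emptyset$ when $|\tilde C|>2K$ makes
\eqref{eq:error} valid without the minimum. Under the hypotheses of \cite[Theorem 1]{HWX}
we have $\Gamma\asymp n/K$ (Lemma~\ref{lem:Gamma}), so both terms of \eqref{eq:error} are
smaller than their counterparts $2Ke^{-r\nu}$ and $n^{o(1)}$. If $p=cq\to0$ with $c>1$
fixed, then \eqref{eq:Gamma} gives $\Gamma\sim e\lambda\rho_{\rm BP}(c)\,n/K$, where
$\rho_{\rm BP}(c)=\frac1{e(c-1)^2}\bigl(1-\frac{c-1}{\log c}\log\frac{e\log c}{c-1}\bigr)$.
So for $K\asymp n/\log n$ the equation $\Gamma=\log K$ is the exact recovery boundary
found in \cite{HWX}.
\end{remark}

\subsection{Lower bounds}

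Neither the condition $Kp\to\infty$ nor the exponent $\Gamma$ can be improved, even with
unlimited time and known parameters.

\begin{theorem}[Converse]\label{thm:converse}
Let $K=o(n)$ and let $C^*$ be uniform among the sets of size $K$. Let $\hat C$ be any
estimator, which may depend on $(K,p,q)$.
\begin{enumerate}
\item[(a)] If $K\to\infty$ and $Kp=O(1)$, then $\hat C$ does not achieve weak recovery.
\item[(b)] Under the hypotheses of Theorem~\ref{thm:error}, if $\limsup\Gamma/\log K<1$,
then $|\hat C\triangle C^*|\ge Ke^{-(1+o(1))\Gamma}$ with probability tending to one. In
particular, exact recovery fails.
\end{enumerate}
\end{theorem}

\paragraph{Conventions for the proofs.}
An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has
probability $O(K^{-r})$ for every fixed $r$. For deterministic $b_n>0$ we write
$X=\oo(b_n)$ if, for every fixed $\eta>0$, $|X|\le\eta b_n$ w.o.p. By a diagonal argument
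this is equivalent to $|X|\le\eta_nb_n$ w.o.p.\ for some deterministic $\eta_n\to0$. Our
statements concern all admissible sequences of parameters. We may therefore pass to
subsequences in proving them, and we may apply them to a random induced subgraph
conditionally on its vertex set. For a sum $X$ of independent Bernoulli variables we use
Bernstein's inequality in the form
\begin{equation}\label{eq:bern}
\Prob\{\pm(X-\E X)\ge h\}\le\exp\Bigl(-\frac{h^2}{2\operatorname{var}X+h}\Bigr),
\end{equation}
the bound $\Prob\{X\ge t\}\le(e\,\E X/t)^t$, and the usual Chernoff bounds. The latter
also hold for hypergeometric variables \cite{Hoe}.

\section{Counting trees by message passing}\label{sec:trees}

In this section we analyze \eqref{eq:rec} on the whole graph $G$, assuming only $K=o(n)$,
$a\to\infty$ and $\lambda\ge1/e$. The outcome is Lemma~\ref{lem:snr}, which is later
applied to $G[V_0]$. Put
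\[
s=1/\lambda\le e,\qquad W=\bigl(A-q(\mathbf J-\mathbf I)\bigr)/a .
\]
We first record the accuracy of $\hat q$.

\begin{lemma}\label{lem:qhat}
The density $\hat q$ of $G$ satisfies $n(\hat q-q)=\oo(a)$ and $\hat q\ge(1-\oo(1))q$. If
$D\to\infty$, then also $n(\hat q-q)\ge-\oo(\sqrt D)$.
\end{lemma}

\begin{proof}
The mean of $|E|$ is $q\binom n2+(p-q)\binom K2$, and the second term is at most
$Ka=o(na)$. The variance is at most $nD+Ka=O(na^2)$. By \eqref{eq:bern}, a deviation of
$\eta na$ has probability $e^{-\Omega(n)}$. This proves the first claim. The mean is at
least $p\binom K2\ge K$ for large $n$, so a Chernoff bound proves the second. For the
third, $|E|$ dominates a $\Binom(\binom n2,q)$ variable, for which a deviation of
$\eta n\sqrt D$ has probability $e^{-\Omega(n)}$.
\end{proof}

\subsection{Moments of diagram sums}

A \emph{diagram} $H$ is a finite connected rooted multigraph without loops, not depending
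on $n$. Its \emph{skeleton} is the underlying simple graph. Define a vector $Z_H$ by
\[
Z_H(v)=\sum_{\phi}\ \prod_{xy\in E(H)}W_{\phi(x)\phi(y)},
\]
where edges are taken with multiplicity, and $\phi$ ranges over the injections
$V(H)\to[n]$ that send the root to $v$. Call $H$ \emph{proper} if its skeleton is a tree,
every edge is single or double, and every edge below a double edge is double. (``Below''
means on the side away from the root.) If $H$ is improper, put $\mu_1(H)=\mu_0(H)=0$. If
$H$ is proper with $h$ double edges, put
\[
\mu_1(H)=s^h,\qquad \mu_0(H)=s^h\,\mathbf 1\{H\text{ has no single edge}\}.
\]
Write $\langle z\rangle_1$ and $\langle z\rangle_0$ for the averages of a vector $z$ over
$C^*$ and over $[n]\setminus C^*$.

\begin{lemma}\label{lem:moments}
For every diagram $H$ and $\sigma\in\{0,1\}$, we have
$\langle Z_H\rangle_\sigma=\mu_\sigma(H)+\oo(1)$.
\end{lemma}

\begin{proof}
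Let $u\ne v$. Since $|W_{uv}|\le1/a$ and $\E(A_{uv}-q)^2\le q(1-q)+\E(A_{uv}-q)$,
\begin{align*}
\{u,v\}\subset C^*:&\quad \E W_{uv}=\frac1K,\quad
|\E W_{uv}^\ell|\le\frac sn+\frac1{aK}=o\Bigl(\frac1K\Bigr)\quad(\ell\ge2);\\
\{u,v\}\not\subset C^*:&\quad \E W_{uv}=0,\quad \E W_{uv}^2=\frac sn,\quad
|\E W_{uv}^\ell|\le\frac s{an}\quad(\ell\ge3).
\end{align*}
Let $b_{uv}=1/K$ in the first case and $b_{uv}=e/n$ in the second. For large $n$ and all
$\ell\ge1$,
\begin{equation}\label{eq:b}
|\E W_{uv}^\ell|\le b_{uv}\le1/K,\qquad \sum_vb_{uv}\le1+e .
\end{equation}
Consider the sum of $\prod b$ over the embeddings of a fixed connected simple graph, with
the image of one vertex prescribed. Bound the factors outside a spanning tree by $1/K$ and
sum from the leaves. By \eqref{eq:b} the sum is $O(1)$, and it is $O(1/K)$ if the graph
has a cycle.

We first compute $\E Z_H(v)$. It is $O(1/K)$ unless the skeleton is a tree. If the
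skeleton is a tree, split the sum according to which vertices are mapped inside $C^*$. Up
to a factor $1+O(1/K)$ due to injectivity, each part is a product over the edges of the
skeleton. The factor of an edge of multiplicity $\ell$ is $\E W^\ell$ times the number of
choices for its lower end, which is $K$ or $n-K$. This factor is $1$ for a single edge
with both ends inside. It is $s+o(1)$ for a double edge whose lower end is outside. In
every other case it is $o(1)$. An assignment that uses only the first two kinds of factor
exists exactly when $H$ is proper and either $v\in C^*$ or $H$ has no single edge, and it
is then unique. Hence $\E\langle Z_H\rangle_\sigma=\mu_\sigma(H)+o(1)$.

Now let $U$ be $C^*$ or its complement, and expand
$\E\bigl(\sum_{v\in U}(Z_H(v)-\E Z_H(v))\bigr)^{2r}$ as a sum over $2r$-tuples of
embeddings. A tuple contributes zero if one of its embeddings shares no pair with the
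others. For any other tuple, the union of the images has at most $r$ components, and each
component contains a vertex of $U$. By \eqref{eq:b}, its contribution is at most
$4^r\prod b_{uv}$ in absolute value, where the product is over the pairs in the union.
There are boundedly many patterns of overlap, so the moment is $O(|U|^r)$. Since
$|U|\ge K$, Markov's inequality completes the proof.
\end{proof}

\subsection{Negligible vectors}

Let $\cA$ be the set of linear combinations of finitely many $Z_H$ whose coefficients are
random scalars, bounded by a constant w.o.p. It is closed under products and under
multiplication by $W$, because
\begin{equation}\label{eq:ops}
Z_HZ_{H'}=\sum_{H''}Z_{H''},\qquad WZ_H=Z_{H^+}+\sum_{w\ne o}Z_{H^w}.
\end{equation}
Here $H''$ ranges over the \emph{gluings} of $H$ and $H'$, which identify the two roots
and the pairs of some partial matching between the other vertices. The root of $H$ is $o$.
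The diagram $H^+$ has a new root joined to $o$. The diagram $H^w$ is obtained by adding an
edge from $o$ to $w\in V(H)$ and moving the root to $w$.

A \emph{double leaf} is a nonroot vertex that has only one neighbor and is joined to it by
a double edge. Let $\cN\subset\cA$ be the span, with coefficients bounded w.o.p., of the
following vectors:
\begin{enumerate}
\item[(N1)] $Z_H$, where $H$ is improper;
\item[(N2)] $Z_H-sZ_{H-x}$, where $x$ is a double leaf of $H$;
\item[(N3)] $\zeta Z_H$, where $H$ is arbitrary and the scalar $\zeta$ is $\oo(1)$.
\end{enumerate}
Write $z\equiv z'$ if $z-z'\in\cN$.

\begin{lemma}\label{lem:ideal}
If $z\in\cN$ and $z'\in\cA$, then $zz'\in\cN$, $Wz\in\cN$, and
$\langle z\rangle_\sigma=\oo(1)$ for $\sigma\in\{0,1\}$.
\end{lemma}

\begin{proof}
Deleting a double leaf does not affect properness or the set of single edges. Thus
$\mu_\sigma(H)=s\mu_\sigma(H-x)$, and the last claim follows from
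Lemma~\ref{lem:moments}. The first two claims are clear for (N3).

For (N1) we show that $H$ is proper whenever one of the diagrams on the right of
\eqref{eq:ops} is proper. This is immediate for $H^+$. Suppose that a gluing $H''$ is
proper. Then the skeleton of $H$ is a tree and its multiplicities are at most two. A
double edge of $H$ is not used by $H'$. Since $H'$ is connected and contains the root, it
uses no edge below that edge either. The edges below it are double in $H''$, and hence in
$H$. So $H$ is proper. Suppose next that $H^w$ is proper. Its skeleton has no cycle, so
$ow$ is an edge of $H$, single in $H$ and double in $H^w$. All edges on the side of $o$
lie below it in $H^w$, so they are double. On the side of $w$, the relation ``below'' is
the same in $H$ as in $H^w$. Again $H$ is proper.

For (N2), let $x'$ be the neighbor of $x$. Consider a term of \eqref{eq:ops} in which $x$
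is matched to a vertex of $H'$, or in which $w=x$. In such a term the pair $xx'$ has
multiplicity at least three or lies on a cycle of the skeleton, so the term is of type
(N1). In all other terms $x$ remains a double leaf, and deleting it gives a bijection onto
the terms of the corresponding expansion for $H-x$. The paired differences are of type
(N2).
\end{proof}

\subsection{Mean and variance of the messages}

For a tree $T$ in the complete graph on $[n]$, put $W^T=\prod_{uv\in E(T)}W_{uv}$. Let
$Y_j(v)$ be the sum of $W^T$ over all trees with $j$ edges that contain $v$. Let $X_j(v)$
be the part of this sum in which $v$ has degree one. Thus $Y_0=\mathbf 1$, and we set
$Y_j=0$ for $j<0$. Grouping trees by shape gives $X_j=\sum_HZ_H/\mathrm{aut}(H)$, where
$H$ ranges over the rooted trees with $j$ edges whose root has degree one, and similarly
for $Y_j$. By Cayley's formula, $j^{j-1}$ trees on $\{0,\dots,j\}$ have $0$ as a leaf.
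Therefore, for the shapes that occur in $X_j$,
\begin{equation}\label{eq:cayley}
\sum_H\frac1{\mathrm{aut}(H)}=\frac{j^{j-1}}{j!}=g_j\ge\frac{e^{j-1}}{j^{3/2}} .
\end{equation}
The growth rate $e$ in \eqref{eq:cayley} is the source of the threshold.

\begin{lemma}\label{lem:rec}
For each fixed $j\ge1$, we have $a^{-j}x_j\equiv X_j$ and $a^{-j}y_j\equiv Y_j$.
\end{lemma}

\begin{proof}
Expand $WY_{j-1}$ by \eqref{eq:ops}. The terms $H^+$ add up to $X_j$. All edges of $H$ are
single, so $H^w$ is proper only if $w$ is the unique neighbor of $o$. At a vertex $v$
these terms add up to $\sum_TW^T\sum_{u\notin T}W_{uv}^2$, where $T$ ranges over the trees
with $j-2$ edges that contain $v$. By (N1) and (N2),
\begin{equation}\label{eq:X}
X_j\equiv WY_{j-1}-sY_{j-2}.
\end{equation}

The product $X_i(v)Y_\ell(v)$ is a sum over pairs of trees $(T,T')$. Let
$(X_i\star Y_\ell)(v)$ be the part in which $v$ is their only common vertex. Suppose that
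they have another common vertex and that their gluing is proper. The path from that vertex
to $v$ lies in both trees, so the edge of $T$ at $v$ is double. All edges below it are
then double, which means that $T$ is one of the branches of $T'$ at $v$. Remove this
doubled branch one leaf at a time by (N2), and sum over its shapes by \eqref{eq:cayley}.
This gives the first relation below, and the same argument gives the second:
\begin{equation}\label{eq:star}
X_iY_\ell\equiv X_i\star Y_\ell+g_is^iY_{\ell-i},\qquad
X_i^2\equiv X_i\star X_i+g_is^i\mathbf 1 .
\end{equation}
The sizes of the branches of a tree at $v$ add up to its number of edges, so
$jY_j=\sum_{i=1}^ji\,X_i\star Y_{j-i}$. Hence
\begin{equation}\label{eq:Y}
Y_j\equiv\frac1j\sum_{i=1}^ji\,\bigl(X_iY_{j-i}-g_is^iY_{j-2i}\bigr).
\end{equation}

After division by $a^j$, the recursion \eqref{eq:rec} has the form
\eqref{eq:X}, \eqref{eq:Y}, with $s$ replaced by $\hat D/a^2$ and $W$ replaced by
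$W-\zeta(\mathbf J-\mathbf I)/n$, where $\zeta=n(\hat q-q)/a$. By Lemma~\ref{lem:qhat},
$\zeta=\oo(1)$ and $\hat D/a^2=s+\oo(1)$. For $z\in\cA$, the vector $\mathbf Jz/n$ is
$\mathbf 1$ times the average of $z$, which is bounded w.o.p.\ by Lemma~\ref{lem:moments}.
So $\zeta(\mathbf J-\mathbf I)z/n\in\cN$. The claim now follows by induction on $j$, using
Lemma~\ref{lem:ideal}.
\end{proof}

\begin{lemma}\label{lem:snr}
Fix $k\ge1$ and let $S=\{v:x_k(v)\ge g_ka^k/2\}$. Then $|C^*\setminus S|/K$ and
$|S\setminus C^*|/(n-K)$ are both at most $4ek^{3/2}(e\lambda)^{-k}+\oo(1)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:moments} and \eqref{eq:cayley},
$\langle X_k\rangle_\sigma=\sigma g_k+\oo(1)$ and
$\langle X_k\star X_k\rangle_\sigma=\sigma g_k^2+\oo(1)$. Together with \eqref{eq:star}
and Lemmas~\ref{lem:ideal} and~\ref{lem:rec}, this gives
\[
\bigl\langle(a^{-k}x_k-\sigma g_k\mathbf 1)^2\bigr\rangle_\sigma=g_ks^k+\oo(1),
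\qquad\sigma\in\{0,1\}.
\]
At a misclassified vertex the square is at least $g_k^2/4$. So both fractions are at most
$4s^k/g_k+\oo(1)$, and \eqref{eq:cayley} completes the proof.
\end{proof}

\section{Enrichment on shrinking blocks}\label{sec:enrich}

This section treats Steps 2--4 of Algorithm~\ref{alg:weak}, in the notation of the
algorithm. We suppose that Assumption~\ref{ass:main} holds and that $D\to\infty$. Let
$K_j=|C^*\cap V_j|$. Let $\cF_j$ be the $\sigma$-algebra generated by the partition, by
$G[V_0]$, and by the edges between $V_{i-1}$ and $V_i$ for $1\le i\le j$. Call $S_j$
\emph{good} if
\[
\delta_j^4\hat D\ge1,\qquad |S_j|\le\delta_j^2n_j,\qquad |S_j\cap C^*|\ge w_jK/2 .
\]

\begin{lemma}\label{lem:start}
The following $\cF_0$-measurable event holds w.o.p.: the set $S_0$ is good, and
\begin{gather}
\tfrac23w_jK\le K_j\le2w_jK\quad\text{for all $j$ with }\delta_j\ge K^{-1/2}/4,
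\label{eq:Kj}\\
-\sqrt D/100\le n(\hat q-q)\le a/100,\qquad D/2\le\hat D\le3a^2.\label{eq:Dhat}
\end{gather}
\end{lemma}

\begin{proof}
There are $O(\log K)$ indices in \eqref{eq:Kj}, and each $K_j$ is hypergeometric with mean
$w_jK=\Omega(\sqrt K)$. So \eqref{eq:Kj} holds w.o.p. Likewise $K_0=(1-\delta+\oo(1))K$,
since $w_0\to1-\delta$. Hence w.o.p.\ the graph $G[V_0]$ follows the planted model with
signal-to-noise ratio at least $(1+\epsilon/2)/e$.

Lemma~\ref{lem:qhat}, applied to $G[V_0]$, gives the first part of \eqref{eq:Dhat}. It
also gives $\hat D\le D+\oo(a)$, which is at most $3a^2$ by \eqref{eq:a}. Since
$a/n\le1-q$, it gives $1-\hat q=(1+\oo(1))(1-q)$, and therefore $\hat D\ge(1-\oo(1))D$.
This proves \eqref{eq:Dhat}, and also $\delta^4\hat D\ge1$.

Apply Lemma~\ref{lem:snr} to $G[V_0]$. By \eqref{eq:const}, both error fractions are
w.o.p.\ at most $\delta^2/2$. Then $|S|\le K_0+\delta^2n_0/2\le|S_0|$, so $S\subset S_0$.
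It follows that $|S_0\cap C^*|\ge3K_0/4\ge w_0K/2$.
\end{proof}

We work on this event for the rest of the section. If $\delta_j^4\hat D\ge1$, then
$\hat D\le n$ and $\hat D\le3K^2$ give $\delta_j\ge n^{-1/4}$ and
$\delta_j\ge K^{-1/2}/2$. In that case $w_j\ge\delta_j/2$, and \eqref{eq:Kj} applies to
all indices up to $j+1$.

\begin{lemma}\label{lem:test}
Condition on information that determines $\cF_j$, and suppose that $S_j$ is good. Let
$v\notin V_j$ be a vertex whose edges to $V_j$ are independent of this information. The
probability that $v$ passes $S_j$ although $v\notin C^*$, or fails although $v\in C^*$, is
at most $\beta_j=\exp(-1/(900\delta_j))$.
\end{lemma}

\begin{proof}
Put $h=w_j\hat D^{1/2}/10$ and $h'=(p-q)|S_j\cap C^*|/2\ge w_ja/4$. By \eqref{eq:Dhat} and
$|S_j|\le w_jn$, the threshold of the test lies between $q|S_j|+h$ and $q|S_j|+h'$,
because $\frac18-\frac{\sqrt2}{100}>\frac1{10}$ and
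$\frac{\sqrt3}8+\frac1{100}<\frac14$. Let
$\Sigma=q(1-q)|S_j|\le2\hat D\delta_j^2w_j$. If $v\notin C^*$, then $\deg(v,S_j)$ has mean
$q|S_j|$ and variance $\Sigma$. If $v\in C^*$, it has mean $q|S_j|+2h'$ and variance at
most $\Sigma+2h'$. Since $h'\ge h$, in both cases \eqref{eq:bern} bounds the error
probability by $\exp(-h^2/(2\Sigma+5h))$. Finally,
\[
\frac{2\Sigma}{h^2}+\frac5h\le\frac{400\delta_j^2}{w_j}+\frac{50\delta_j^2}{w_j}
\le900\delta_j.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:R}
We have $|C^*\setminus R|=\oo(K)$ and $|R\setminus C^*|=\oo(K+n/D)$.
\end{lemma}

\begin{proof}
Suppose that $S_j$ is good and $\delta_{j+1}^4\hat D\ge1$. Given $\cF_j$, the tests of the
vertices of $V_{j+1}$ are independent. Each errs with probability at most $\beta_j$, and
$\beta_j\le\delta_{j+1}^2/4$ because $\delta_j\le10^{-6}$. We have
$\delta_{j+1}^2n_{j+1}\ge n^{1/4}/2$ and $K_{j+1}=\Omega(\sqrt K)$. So, except with
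probability $\exp(-\Omega(K^{1/4}))$,
\begin{equation}\label{eq:step}
|S_{j+1}\setminus C^*|\le\delta_{j+1}^2n_{j+1}/2,\qquad
|S_{j+1}\cap C^*|\ge3K_{j+1}/4\ge w_{j+1}K/2 .
\end{equation}
If the algorithm does not stop at this point, then $S_{j+1}$ is good. There are
$O(\log K)$ rounds. Hence w.o.p.\ $S_J$ is good and \eqref{eq:step} holds for every
$S_{j+1}$ that is computed.

If the algorithm stops by the first rule, then $\delta_{J+1}^4<2/D$. If it stops by the
second, then \eqref{eq:step} gives $K_{J+1}>\delta_{J+1}^2n_{J+1}/2$, so
$\delta_{J+1}^2<4K/n$ by \eqref{eq:Kj}. In both cases
\[
\delta_J^4=O\bigl((K/n)^2+1/D\bigr),\qquad\text{and hence}\qquad \beta_J=o(K/n+1/D).
\]
In particular $J\ge2$ for large $n$. By \eqref{eq:Kj}, the three excluded blocks contain
$O(\delta_JK)=o(K)$ vertices of $C^*$.

The event $\{J=j\}$ belongs to $\cF_{j+1}$. The edges between $V_j$ and the vertices
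outside $V_{j-1}\cup V_j\cup V_{j+1}$ are independent of $\cF_{j+1}$. So
Lemma~\ref{lem:test} applies to these vertices, and their tests are conditionally
independent. The expected numbers of members that fail and of nonmembers that pass are at
most $K\beta_J=o(K)$ and $n\beta_J=o(K+n/D)$. A Chernoff bound completes the proof.
\end{proof}

\section{Proofs of main results}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
For $U\subset[n]$ put
\begin{equation}\label{eq:Delta}
\Delta(U)=m(U)-q\binom{|U|}2-(p-q)\binom{|U\cap C^*|}2 .
\end{equation}
Lemma~\ref{lem:density} in Appendix~\ref{app:density} bounds $\Delta(U)$ for all small
sets at once. We work on the events of that lemma and of Lemmas~\ref{lem:qhat}
and~\ref{lem:R}, which hold w.o.p., and argue deterministically. Passing to a subsequence,
we may assume that $D$ is bounded or tends to infinity, and that $KD/n$ is always at least
one or always less than one.

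\emph{Some candidate is within $o(K)$ of $C^*$.} If $D\to\infty$ and $KD/n\ge1$, then $R$
is such a candidate, by Lemma~\ref{lem:R}. In the remaining cases $KD/n$ is bounded. Then
$q\le1/2$ for large $n$, since $q>1/2$ implies $KD/n\ge K(1-q)/2\ge a/2$. Thus
$q\le2D/n$. If $D\to\infty$, put $R'=R$ and $u_n=2(K+n/D)=o(n)$. If $D$ is bounded, put
$R'=[n]$ and $u_n=n$. In both cases
\begin{equation}\label{eq:sparse}
|C^*\setminus R'|=o(K),\qquad q|R'|\le qu_n=O(1),\qquad
\Delta(U)=o(a|U|)\ \text{ uniformly over }U\subset R'.
\end{equation}

Start from $U_0=C^*\cap R'$, and repeatedly delete a vertex that has fewer than $a/4$
neighbors in the current set. If $U_t$ is the set after $t\le K/4$ deletions, then
$|U_t|\ge K/2$, and \eqref{eq:sparse} gives
\[
ta/4\ge m(U_0)-m(U_t)\ge p\,t\,|U_t|-o(aK)\ge ta/2-o(aK).
\]
So the deletions end after $o(K)$ steps. They leave a set $C'\subset C^*\cap R'$ of size
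$K-o(K)$ such that $G[C']$ has minimum degree at least $a/4$.

Now consider the peeling of $G[R']$ in Step 5. Let $U$ be the current set just before the
first vertex of $C'$ is deleted. Then $C'\subset U$, and $G[U]$ has minimum degree at
least $a/4$. Counting the edges at the vertices of $U\setminus C^*$ and using
\eqref{eq:sparse}, we get
\[
\frac a8\,|U\setminus C^*|\le m(U)-m(U\cap C^*)\le\frac{q|U|^2}2+o(a|U|)=o(a|U|).
\]
Hence $|U\triangle C^*|=o(K)$. Since $K=o(n)$, the set $U$ is a candidate.

\emph{The selected candidate is within $o(K)$ of $C^*$.} We have $n(\hat q-q)=o(a)$. So
\eqref{eq:Delta} gives, uniformly over nonempty $U$,
\begin{equation}\label{eq:f}
\frac{f(U)}a=\frac{|U\cap C^*|^2}{2K|U|}+\frac{\Delta(U)}{a|U|}+o(1).
\end{equation}
By Lemma~\ref{lem:density}(b), the middle term is $o(1)$ when $|U|\le2K$. The candidate
found above therefore shows that $f(\hat C)/a\ge1/2-o(1)$. By Lemma~\ref{lem:density}(a),
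$f(\hat C)/a\le K/(2|\hat C|)+1/8+o(1)$, so $|\hat C|\le2K$ for large $n$. Applying
\eqref{eq:f} once more gives
\[
\frac{|\hat C\cap C^*|}{K}\cdot\frac{|\hat C\cap C^*|}{|\hat C|}\ge1-o(1).
\]
Both factors are at most one, so $|\hat C\triangle C^*|=o(K)$.

\emph{Running time.} Step 3 uses $k$ products of $A-\hat q(\mathbf J-\mathbf I)$ with a
vector, each of cost $O(n+|E|)$, together with $O(k^2)$ entrywise operations and one
linear-time selection. Round $j$ of Step 4 scans the adjacency lists of $V_{j+1}$. These
blocks are disjoint, and $R$ requires one further pass, so Step 4 costs $O(n+|E|)$.
Peeling takes linear time when vertices are kept in buckets by degree \cite{MB}, and $f$
is updated in constant time after each deletion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
The divergence of $\Gamma$ is part of Lemma~\ref{lem:Gamma} in Appendix~\ref{app:vote}.
Fix $i$ and put $\theta=1-1/L$. The set $[n]\setminus B_i$ contains $(\theta+\oo(1))K$
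members, and $\theta(1+\epsilon)\ge1+\epsilon/2$. So Theorem~\ref{thm:weak} applies with
margin $\epsilon/3$, and $|C_i\triangle(C^*\setminus B_i)|=\oo(K)$.
Lemma~\ref{lem:density}(b) then gives $\hat p_i=p+\oo(p-q)$. Lemma~\ref{lem:qhat} gives
$\hat q_i=q+\oo(p-q)$, and $\hat q_i\ge q/2$ w.o.p.

Given the partition, $(C_i,\hat p_i,\hat q_i)$ is independent of the edges that meet
$B_i$. Conditionally on it, the first votes in $B_i$ are independent, and by
Lemma~\ref{lem:vote} they make $o(K)$ errors in expectation. Hence
$|C_i^+\triangle C^*|=\oo(K)$. So there is a deterministic $\eta_n\to0$ such that the
following event $\cE$ holds w.o.p.: for all $i$,
\[
|C_i^+\triangle C^*|\le\eta_nK,\qquad
|\hat p_i-p|+|\hat q_i-q|\le\eta_n(p-q),\qquad \hat q_i\ge q/2 .
\]

For $v\in B_i$, the triple $(C_i^+\setminus\{v\},\hat p_i,\hat q_i)$ is computed without
using any pair that contains $v$. On $\cE$ this triple satisfies the displayed bounds with
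$\eta_nK+1$ in place of $\eta_nK$. Condition on the triple, apply Lemma~\ref{lem:vote}
with $\theta=1$, and sum over $v$. This gives
\[
\E\bigl[|\tilde C\triangle C^*|\,\mathbf 1_{\cE}\bigr]\le2Ke^{-(1-o(1))\Gamma}.
\]
The bounds of the theorem follow from this inequality, from $\Gamma\to\infty$, and from
Markov's inequality. The algorithm makes $L$ calls to Algorithm~\ref{alg:weak} and $O(L)$
further passes over the graph.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
We may assume that $\hat C$ is deterministic. Call a $K$-set $C$
\emph{$M$-exchangeable} if there are sets $X\subset C$ and $Y\subset[n]\setminus C$, each
of size at least $M$, such that $m(C-u+v)\ge m(C)$ for all $u\in X$ and $v\in Y$. We claim
that, for $0\le z<M$,
\begin{equation}\label{eq:swap}
\Prob\{C^*\text{ is $M$-exchangeable},\ |\hat C\triangle C^*|\le z\}
\le\Bigl(\frac{z+2}{M-z}\Bigr)^2 .
\end{equation}
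To see this, fix $G$. The posterior probability of a $K$-set $C$ is an increasing function
of $m(C)$. If $C$ has both properties in \eqref{eq:swap}, there are at least $(M-z)^2$
pairs $u\in X\cap\hat C$, $v\in Y\setminus\hat C$, and each gives a set $C'=C-u+v$ whose
posterior probability is at least that of $C$. Both $u$ and $v$ lie in
$C'\triangle\hat C$, which has at most $z+2$ elements. So each $C'$ arises at most
$(z+2)^2$ times. Summing the posterior probabilities proves \eqref{eq:swap}.

Now condition on $C^*$. For an integer $t\ge0$ let
$X_t=\{u\in C^*:\deg(u,C^*)\le t\}$ and $\pi=\Prob\{\Binom(K-1,p)\le t\}$. Let
$\xi\sim\Binom(K-2,p)$. For distinct members $u,u'$, conditioning on $A_{uu'}$ shows that
the indicators of $u\in X_t$ and $u'\in X_t$ have covariance
$p(1-p)\Prob\{\xi=t\}^2$. Also $\pi\ge(1-p)\Prob\{\xi\le t\}$. By Chebyshev's inequality,
$|X_t|\ge K\pi/2$ with probability tending to one, provided that
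\begin{equation}\label{eq:second}
K\pi\to\infty,\qquad p\,\Prob\{\xi=t\mid\xi\le t\}^2\to0 .
\end{equation}

(a) Take $t=0$. Here $p\to0$, and $\pi=(1-p)^{K-1}\ge2c$ for a constant $c>0$, so
\eqref{eq:second} holds. With $X=X_0$ and $Y=[n]\setminus C^*$, the set $C^*$ is
$cK$-exchangeable with probability tending to one. By \eqref{eq:swap},
$\Prob\{|\hat C\triangle C^*|\le cK/4\}\le1/9+o(1)$.

(b) It suffices to show that $C^*$ is $M$-exchangeable with probability tending to one,
for some $M=Ke^{-(1+o(1))\Gamma}$. Indeed, $M\to\infty$ by hypothesis, so \eqref{eq:swap}
tends to zero for $z=M/\Gamma$. We pass to a subsequence on which $p$ converges and $p/q$
is bounded or tends to infinity.

If $p/q\to\infty$, then $\Gamma\sim-K\log(1-p)$ by Lemma~\ref{lem:Gamma}. Hence $p\to0$
and $(1-p)^{K-1}=e^{-(1+o(1))\Gamma}$, and the sets used in (a) work again.

If $p/q$ is bounded, take $t=\lfloor\tau K\rfloor$, $X=X_t$ and
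$Y=\{v\notin C^*:\deg(v,C^*)\ge t+1\}$. An exchange removes at most $t$ edges and adds at
least $t$. Let $\Phi$ be the standard normal distribution function. Zubkov and Serov
\cite{ZS} proved that
$\Prob\{\Binom(N,\alpha)\le j\}\ge\Phi\bigl(-\sqrt{2Nd(j/N\|\alpha)}\bigr)$ for integers
$0\le j\le N\alpha$. By symmetry the same bound holds for the upper tail when
$j\ge N\alpha$. Since $1/K=o(p-q)$, Lemma~\ref{lem:Gamma}(a) shows that $\pi$ and
$\Prob\{\Binom(K,q)\ge t+1\}$ are both at least $e^{-(1+o(1))\Gamma}$. The size of $Y$ is
binomial with $n-K\ge K$ trials, so it is large enough with probability tending to one. It
remains to check the second condition in \eqref{eq:second}. This is clear if $p\to0$.
Otherwise $K(p-q)^2\asymp\Gamma\le\log K$, so $t/K-p\to0$. Then
$\Prob\{\xi=t-j\}/\Prob\{\xi=t\}\to1$ for every fixed $j$, and hence
$\Prob\{\xi=t\mid\xi\le t\}\to0$.
\end{proof}

\appendix

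\section{Edge counts of small sets}\label{app:density}

\begin{lemma}\label{lem:density}
Suppose that Assumption~\ref{ass:main} holds, and define $\Delta$ by \eqref{eq:Delta}.
\begin{enumerate}
\item[(a)] W.o.p., $|\Delta(U)|\le a|U|/8$ for all $U$ with $|U|\le10^{-6}n$.
\item[(b)] If $u_n=o(n)$, or if $u_n=n$ and $D$ is bounded, then
$\max_{1\le|U|\le u_n}|\Delta(U)|/(a|U|)=\oo(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider first an Erd\H os--R\'enyi graph $G(N,\alpha)$ with $N\ge K$ and
$\kappa:=N\min\{\alpha,1-\alpha\}/a^2\le6$. Fix $\eta\in(0,1]$. Writing $u=|U|$ and
$x=u/N$, we claim that w.o.p.
\begin{equation}\label{eq:ER}
\Bigl|m(U)-\alpha\binom u2\Bigr|\le\eta au\qquad
\text{for all $U$ with }\kappa x\log(e/x)\le\eta^2/4 .
\end{equation}
By passing to the complement we may assume $\alpha\le1/2$. Fix $U$ and a constant
$r\ge2$, and let $n$ be large.

Suppose $x\ge a^{-3}$. By \eqref{eq:bern}, the inequality fails with probability at most
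$2\exp(-\eta^2u/(\kappa x+1/a))$. The quantity $(\kappa x+1/a)\log(e/x)$ is at most
$\eta^2/2$, and it is $o(1)$ if $u\le\sqrt N$. So the probability is at most
$2(x/e)^{2u}$, and at most $2(x/e)^{ru}$ if $u\le\sqrt N$.

Suppose $x<a^{-3}$. Then $\E\,m(U)\le3a^2xu<\eta au$, so a failure requires
$m(U)\ge\eta au$. Since $a<x^{-1/3}$, this has probability at most
$(3eax/\eta)^{\eta au}\le x^{\eta au/2}\le(x/e)^{ru}$.

There are at most $(e/x)^u$ sets of size $u$. So \eqref{eq:ER} fails with probability at
most $2\sum_{1\le u\le\sqrt N}N^{-(r-1)u/2}+2\sum_{u>\sqrt N}e^{-u}$. As $r$ is arbitrary,
the claim follows.

Now let $G'\sim G(n,q)$ agree with $G$ on all pairs not contained in $C^*$. Then
$\Delta(U)$ is a signed sum of three deviations of the form \eqref{eq:ER}: those of $U$
and $U\cap C^*$ in $G'$, and that of $U\cap C^*$ in $G[C^*]\sim G(K,p)$. For $G[C^*]$ we
have $\kappa\le2(KD/n+a)/a^2=o(1)$, so \eqref{eq:ER} covers all its subsets. For $G'$ we
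have $\kappa\le2D/a^2\le2e$, and $\kappa=o(1)$ if $D$ is bounded. The function
$x\log(e/x)$ increases on $(0,1]$ and tends to zero at zero, so (b) follows. For (a), take
$\eta=1/24$ and note that $6x\log(e/x)<\eta^2/4$ at $x=10^{-6}$.
\end{proof}

\section{Voting with estimated parameters}\label{app:vote}

In this appendix Assumption~\ref{ass:main} holds and $p$ is bounded away from one.

\begin{lemma}\label{lem:Gamma}
We have $\Gamma\to\infty$. More precisely:
\begin{enumerate}
\item[(a)] Let $p/q=O(1)$. Then $\tau-q\asymp p-\tau\asymp p-q$ and
$\Gamma\asymp\lambda n/K$. If $p',q',\tau'$ differ from $p,q,\tau$ by $o(p-q)$, then
$\tau(p',q')=\tau+o(p-q)$ and $Kd(\tau'\|p')\sim Kd(\tau'\|q')\sim\Gamma$.
\item[(b)] Let $p/q\to\infty$ and $\ell=-\log(1-p)$. Then $\Gamma\sim K\ell\asymp a$. If
$p'\sim p$ and $0\le\tau'=o(p)$, then $Kd(\tau'\|p')\sim\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
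(a) With $\omega(t)=1/(t(1-t))$ we have
\[
\tau(p,q)=\frac{\int_q^pt\,\omega(t)\,dt}{\int_q^p\omega(t)\,dt},\qquad
d(x\|y)=\int_y^x(x-t)\,\omega(t)\,dt .
\]
Within distance $o(p-q)$ of $[q,p]$ we have $\omega\asymp1/q$. The first formula then
gives both claims about $\tau$. The second gives
$\Gamma\asymp K(p-q)^2/q\asymp\lambda n/K$. It also shows that both partial derivatives of
$d$ are $O((p-q)/q)$ in this range, which gives the last claim.

(b) Here $\ell\asymp p$. If $\tau'=o(p)$ and $p'\sim p$, then $\tau'\log(\tau'/p')=o(p)$
and $(1-\tau')\log\frac{1-\tau'}{1-p'}=\ell+o(p)$, so $d(\tau'\|p')\sim\ell$. This applies
in particular to $\tau\sim\ell/\log(p/q)=o(p)$.

Every subsequence has a further subsequence covered by (a) or (b), so $\Gamma\to\infty$.
\end{proof}

\begin{lemma}\label{lem:vote}
Fix $\theta\in(0,1]$. Let $U$ be a deterministic set with $|U|=(\theta+o(1))K$ and
$|U\setminus C^*|=o(K)$. Let $p',q'$ differ from $p,q$ by $o(p-q)$, with $q'\ge q/2$. For
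$v\notin U$, consider the event $\deg(v,U)\ge\tau(p',q')|U|+2$. If $v\in C^*$, it fails
with probability at most $e^{-(\theta-o(1))\Gamma}$. If $v\notin C^*$, it holds with
probability at most $(K/n)\,e^{-(\theta-o(1))\Gamma}$.
\end{lemma}

\begin{proof}
Put $\hat\tau=\tau(p',q')$ and $\tau'=\hat\tau+2/|U|$, and note that $2/|U|=o(p-q)$. For
$v\in C^*$, the average probability of an edge from $v$ to $U$ is $\bar p=p-o(p-q)$. By
\cite[Theorem 1]{Hoe}, if $q<\tau'<\bar p$, the two probabilities in the lemma are at most
\begin{equation}\label{eq:hoeff}
e^{-|U|\,d(\tau'\|\bar p)}\qquad\text{and}\qquad e^{-|U|\,d(\tau'\|q)} .
\end{equation}
If $p/q=O(1)$, both are $e^{-(\theta-o(1))\Gamma}$ by Lemma~\ref{lem:Gamma}(a). The factor
$K/n$ can be inserted because $\log(n/K)=o(\Gamma)$.

It remains to treat $p/q\to\infty$. Then $\varrho=p/q'\to\infty$ and
$\hat\tau\sim\ell/\log\varrho=o(p)$. The first bound in \eqref{eq:hoeff} needs only
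$\tau'<\bar p$, so Lemma~\ref{lem:Gamma}(b) settles the case $v\in C^*$. For
$v\notin C^*$ the count is $\Binom(|U|,q)$, and the probability is at most
$\gamma^{\hat\tau|U|+2}$, where
\[
\gamma=eq/\hat\tau=O\bigl((q/p)\log\varrho\bigr).
\]
Since $q/p\le2/\varrho$, we have $\log(1/\gamma)\ge(1-o(1))\log\varrho$. Therefore
$\gamma^{\hat\tau|U|}\le e^{-(\theta-o(1))\Gamma}$. The same inequality gives
$\gamma^2=O(q/p)$. Moreover $D\le ea^2\le eaKp$ gives $q/p=O(aK/n)$. Since
$a=e^{o(\Gamma)}$, the proof is complete.
\end{proof}

\end{document}
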